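# Counting with High Confidence in the Shuffled Model: Tight Bounds for Robust Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheu, Smith, Ullman, Zeber and Zhilyaev showed that shuffling lets users compute a private sum almost as accurately as a trusted curator can. We show that this fails at high confidence. Consider one-round protocols in which $2n$ users run the same randomizer, send any number of messages, and remain $(\varepsilon,\delta)$-differentially private if only $n$ of them take part, where $\varepsilon\le1$ and $\delta\le 1/n^2$. For every failure probability $\beta\le\delta$, the optimal error for a sum of bits is
$$\Theta\Big(\min\Big\{n,\ \tfrac1\varepsilon\sqrt{\ln\tfrac1\delta\cdot\min\{\ln\tfrac1\beta,\,n\}}\Big\}\Big).$$
In particular, an error bound that holds with certainty is $\Omega(\sqrt n)$, while central and pan-private algorithms achieve $O(\frac1\varepsilon\ln\frac1\delta)$ with certainty. For $d\ge25\ln\frac1\delta$ and $\beta\le1/d$, the optimal error for $d$ sums, and for selection among $d$ candidates, is given by the same formula with $d\ln\frac1\delta$ in place of $\ln\frac1\delta$.

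Tolerance to dropouts is what forces this loss. When $\varepsilon\ge10\sqrt{\ln(1/\delta)/n}$, a protocol that tolerates only $O(\sqrt{n\ln(1/\delta)})$ dropouts can sum bits with error $O(\frac1\varepsilon\ln\frac1\delta)$ for any given $\beta>0$. This number of dropouts is optimal as $\beta\to0$.

## 1 Introduction

In the shuffled model of differential privacy, users randomize their own data and send messages through an anonymous channel. The founding result of Cheu et al. [CSUZZ19] is a protocol that sums bits with error
$$O\Big(\tfrac1\varepsilon\sqrt{\log(1/\delta)\log(1/\beta)}\Big)\tag{1}$$
except with probability $\beta$. Their appendix proves this for $\beta>\delta$. They also point out that privacy needs only a lower bound on the number of honest users, so a protocol can be calibrated to survive the loss of half of them. This property is now called *robustness* [BCJM21]. Later protocols matched the Laplace mechanism [BBGN20, GKMPS21], and counting has since been the standard example of a task where shuffling is as good as a curator.

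A curator, however, can promise more than a small typical error. With truncated noise, the error is $O(\frac1\varepsilon\log\frac1\delta)$ *always*. With well-chosen bounded noise, a curator can answer $d$ queries without paying for a union bound [DK22]. We ask whether shuffled protocols can do the same, or can at least improve on (1) when $\beta$ is small.

If every user adds independent noise to a common total, the answer is clearly no, since the range of a sum of $n$ i.i.d. terms is at least $\sqrt n$ times its standard deviation. But shuffled protocols need not work this way. They can securely compute arbitrary functions [BEGI25], so they might clip their own noise. We make three contributions.

- We prove that for robust protocols, (1) is optimal throughout $e^{-n}\le\beta\le\delta$, up to the trivial cap of $O(n)$ on the error. The number of messages, their length and the analyzer are unrestricted. At $\beta=0$, a single counting query separates robust shuffling polynomially from the central and pan-private models.

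- We determine, with all logarithmic factors, the optimal error of robust protocols for $d$ sums and for the selection problem of [CSUZZ19], when $d\ge25\ln\frac1\delta$ and $\beta\le1/d$. Already at $\beta=1/d$, robust protocols must pay the $\sqrt{\log d}$ factor that a curator avoids.

- We show that a protocol *can* clip its noise if it tolerates few dropouts. We find the optimal tradeoff between dropouts and error as $\beta\to0$, provided that $\varepsilon$ is not too small.

The lower bounds come from a structural theorem about sums of independent random variables in an arbitrary commutative monoid.

### 1.1 Background and Related Work

**Sums in the shuffled model.** With one message per user, real summation has mean squared error $\Theta(n^{1/3})$ for constant $\varepsilon$, up to the dependence on $\delta$ [BBGN19]. With several messages one can simulate Laplace noise [BBGN20, GKMPS21]. That gives error $O(\frac1\varepsilon\log\frac1\beta)$, which beats (1) exactly when $\beta\gg\delta$. The counting protocol of Balcer and Cheu [BC20] never errs on a count of zero, but it can err badly, with small probability, on large counts. We know of no earlier lower bound for counting with unboundedly many messages that exceeds the central one.

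**Bounded noise in the central model.** Truncated Laplace noise answers one counting query with error $O(\frac1\varepsilon\log\frac1\delta)$ and $\beta=0$ [GDGK20]. Dagan and Kur [DK22] answer $d$ queries with maximum error $O(\frac1\varepsilon\sqrt{d\log(1/\delta)})$ and $\beta=0$, provided that $\log\frac1\delta\le d/(\log^2d\,\log^4\log d)$.

**Protocols without robustness.** Bitansky, Erabelli, Garg and Ishai [BEGI25] show that shuffling can realize any central mechanism, up to a small statistical error, when privacy is required only with all users present. So some assumption such as robustness is to be expected in any lower bound that allows unboundedly many messages. Chen et al. [CGKM21] instead bound the number $m$ of messages, and show that selection then needs $\Omega(d/m)$ users.

## 2 Overview of Results

**The setting.** An *$(n,N)$-protocol* is $(\varepsilon,\delta)$-differentially private when $n$ users run it, and its accuracy is measured when $N\ge n$ users run it. We call $t=N-n$ the number of *spare users*. The basic definition in [CSUZZ19] has $t=0$, and robustness to the loss of half the users has $t=n$. As in that paper, all users run the same randomizer. Throughout, we assume
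$$n\ge55,\qquad 0<\varepsilon\le1,\qquad 0<\delta\le n^{-2},$$
and we write $L=\ln(1/\delta)$, so that $L\ge8$. We allow $\beta=0$, with $\ln(1/0)=\infty$. All hidden constants are absolute.

Each user holds a row in $\{0,1\}^d$. An estimate of the $d$ column sums has error $\alpha$ if every coordinate is within $\alpha$ of the truth. An answer to the *selection* problem has error $\alpha$ if it names a column whose sum is within $\alpha$ of the largest. A protocol is *$(\alpha,\beta)$-accurate* if, on every dataset, its error is at most $\alpha$ with probability at least $1-\beta$. Estimating the sums with error $\alpha$ solves selection with error $2\alpha$.

### 2.1 Algorithmic Results

The first protocol is a distributed binomial mechanism. It is not new in substance (see [DKMMN06, CSUZZ19, CJMP22]), and we include it to show that the lower bounds are tight.

**Theorem 2.1.** *For every $d\ge1$ there is an $(n,2n)$-protocol for $d$ sums that, for all $\beta\in[0,1)$, is $(\alpha,\beta)$-accurate with*
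$$\alpha=O\Big(\min\Big\{n,\ \tfrac1\varepsilon\sqrt{dL\cdot\min\{\ln(2d/\beta),\,n\}}\Big\}\Big).$$

The second protocol clips its noise, so its error does not depend on $\beta$. Only its communication does.

**Theorem 2.2.** *Let $\varepsilon\ge10\sqrt{L/n}$ and $0\le t\le n$. For every $\beta\in(0,1)$ there is an $(n,n+t)$-protocol for one sum that is $(\alpha,\beta)$-accurate with*
$$\alpha=O\Big(\frac L\varepsilon+\frac t\varepsilon\sqrt{\frac Ln}\Big).$$
*Each user sends $O(n^2\log\frac1{\beta\delta})$ messages.*

### 2.2 Negative Results

Our main result is the following.

**Theorem 2.3.** *Let $10\le t\le n$ and $M=\min\{\ln(1/\beta),\,t\}$. Consider an $(\alpha,\beta)$-accurate $(n,n+t)$-protocol, with any number of messages and with or without public coins.*

*(a) If it computes one sum and $\beta\le\delta$, then $\alpha=\Omega\big(\min\{t,\ \frac1\varepsilon\sqrt{LM\,t/n}\}\big)$.*

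*(b) If it solves selection or computes $d$ sums, with $d\ge25L$ and $\beta\le1/5$, then $\alpha=\Omega\big(\min\{t,\ \frac1\varepsilon\sqrt{dLM\,t/n}\}\big)$.*

**Corollary 2.4.** *For $(n,2n)$-protocols, the optimal error is*
$$\Theta\Big(\min\Big\{n,\ \tfrac1\varepsilon\sqrt{dL\cdot\min\{\ln(1/\beta),\,n\}}\Big\}\Big)$$
*for one sum ($d=1$) when $\beta\le\delta$, and for both $d$ sums and selection when $d\ge25L$ and $\beta\le1/d$. Moreover, the error in Theorem 2.2 is optimal whenever $\beta\le\min\{\delta,e^{-t}\}$.*

**Table 1: Comparison of models.** All entries are capped at $O(n)$. The last three rows assume $d\ge25L$, and the central bounds for $d$ sums need the condition of [DK22] stated above.

| Problem | Failure probability | Central | Shuffled, $t=n$ (this paper) |
|---|---|---|---|
| One sum | $e^{-n}\le\beta\le\delta$ | $\Theta(L/\varepsilon)$ | $\Theta(\sqrt{L\ln(1/\beta)}/\varepsilon)$ |
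| One sum | $\beta=0$ | $\Theta(L/\varepsilon)$ | $\Theta(\sqrt{nL}/\varepsilon)$ |
| $d$ sums | $\beta=1/d$ | $O(\sqrt{dL}/\varepsilon)$ | $\Theta(\sqrt{dL\ln d}/\varepsilon)$ |
| $d$ sums | $\beta=0$ | $O(\sqrt{dL}/\varepsilon)$ | $\Theta(\sqrt{ndL}/\varepsilon)$ |
| Selection | $\beta=1/d$ | $O(\ln d/\varepsilon)$ [MT07] | $\Theta(\sqrt{dL\ln d}/\varepsilon)$ |

At $\beta=0$, the error for one sum is essentially the typical error $\sqrt n/\varepsilon$ of the *local* model.

The summation protocols of [CSUZZ19] use one-bit messages. For small alphabets we do not need to assume robustness at all.

**Theorem 2.5.** *Consider an $(n,n)$-protocol for one sum in which each user sends $m$ messages from a finite alphabet $\mathcal Y$. Let $\Lambda=|\mathcal Y|\ln(nm+1)$ and suppose $\Lambda\le n/200$. If the protocol is $(\alpha,\beta)$-accurate with $\beta\le e^{-n}$, then $\alpha=\Omega(\min\{n,\sqrt n/\varepsilon\}/\Lambda)$.*

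**Intuition.** Group privacy gives two executions that have the same shuffled view but whose true sums differ by about $L/\varepsilon$. We would like to apply such an exchange $k$ times in a row. The obstacle is that after one exchange, the users' messages may lie where privacy promises nothing. Truncated noise exploits exactly this.

But the messages come from a product distribution, so replacing those of about $\sqrt{nL}$ users brings us back to a place where another exchange is possible. Because the view is a sum, we can charge each replacement to spare users: the new messages are added to one execution and the old ones to the other. With $t$ spare users this can be repeated about $t/\sqrt{nL}$ times. The work lies in showing that the two resulting executions are not too improbable.

**What remains open.** We do not know whether the factor $\sqrt{\ln d}$ for $d$ sums is needed at constant $\beta$. For $t=o(n)$ we prove tightness only in the range given in Corollary 2.4. Our proofs do not cover users who run different randomizers.

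### 2.3 Comparison to [BCJM21] and [CU21]

Balcer et al. [BCJM21] and Cheu and Ullman [CU21] prove lower bounds for robust protocols by converting them into pan-private streaming algorithms. In particular, [CU21] shows that selection needs $\Omega(\sqrt d/\varepsilon)$ users at constant $\beta$. Asi et al. [AFN+26] prove $\Omega(\sqrt{dL}/\varepsilon)$ for adaptive algorithms that see the data only through a Gaussian aggregation oracle, with privacy accounted for by composition. None of these bounds grows as $\beta\to0$.

The route through pan-privacy cannot prove Theorem 2.3(a). Consider a counter that adds truncated Laplace noise once before the stream and once after it. The first noise protects the items read before an intrusion, and the second protects the rest. So the counter is pan-private, and its error is always $O(L/\varepsilon)$.

## 3 Model and Preliminaries

### 3.1 Differential Privacy in the Shuffled Model

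A protocol consists of a randomizer $R$ and an analyzer, which may depend on all parameters and on public coins $\omega$. Each user applies $R$ to their row, with independent private coins, and obtains a finite multiset of messages. We take the message space and the range of $\omega$ to be countable. The analyzer sees the *view*, which consists of $\omega$ and the union of all the multisets. The protocol is private for $n$ users if
$$\Pr[\text{view on }X\in E]\le e^\varepsilon\Pr[\text{view on }X'\in E]+\delta$$
for all events $E$ and all datasets $X,X'$ with $n$ rows that differ in one row.

For a random dataset $D$, let $\mathrm{View}(D)$ be the distribution of the view. We write $(D,D')$ for the concatenation of independent datasets, $D^k$ for $k$ independent copies, and $0^h$ for $h$ all-zero rows. Appending users is a post-processing of the view. Hence privacy for $n$ users implies privacy for any larger number.

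### 3.2 Overlap

The *overlap* of two distributions is
$$\mathrm{ov}(\mu,\nu)=\sum_z\min\{\mu(z),\nu(z)\}=1-\mathrm{TV}(\mu,\nu).$$
Post-processing cannot decrease it. If some event has probability at most $\beta$ under $\mu$ and at least $1-\beta$ under $\nu$, then $\mathrm{ov}(\mu,\nu)\le2\beta$.

**Lemma 3.1 (Group privacy).** *Suppose the protocol is private for $n$ users. Let $\mu,\nu$ be the views of two datasets with at least $n$ rows that differ in at most $g$ rows. Then $\nu(E)\le e^{g\varepsilon}(\mu(E)+g\delta)$ for every $E$, and $\mathrm{ov}(\mu,\nu)\ge e^{-g\varepsilon}-g\delta$. In particular, if $g\le\min\{n,L/(4\varepsilon)\}$, then $\mathrm{ov}(\mu,\nu)\ge e^{-L/2}$.*

*Proof.* The first claim follows by changing one row at a time. For $E=\{z:\mu(z)\le\nu(z)\}$ we have $\mathrm{ov}(\mu,\nu)=\mu(E)+\nu(E^c)$, so
$$1=\nu(E)+\nu(E^c)\le e^{g\varepsilon}\big(\mathrm{ov}(\mu,\nu)+g\delta\big).$$
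Finally, $n\delta\le\sqrt\delta=e^{-L/2}$ and $e^{-L/4}-e^{-L/2}\ge e^{-L/2}$. ∎

We use natural logarithms, the chain rule and data processing for KL divergence, and the standard inequalities
$$\mathbb E_Pf\le \mathrm{KL}(P\|P')+\ln\mathbb E_{P'}e^f,\qquad P(E)\ln\frac1{P'(E)}\le \mathrm{KL}(P\|P')+\ln2.\tag{2}$$

## 4 A Protocol for Sums

In this section we prove Theorem 2.1.

### 4.1 The Protocol

Let $\sigma=10\sqrt{dL}/\varepsilon$. If $n\ge\sigma^2$, set $a=1$ and $r=\lfloor\sqrt n/\sigma\rfloor$. Otherwise set $a=\lceil\sigma^2/n\rceil$ and $r=1$. In both cases $\sigma\le\sqrt{na}/r\le2\sigma$.

- **Randomizer.** For each $j\in[d]$, a user with row $x$ sends $r$ copies of $(j,x_j)$, and $a$ messages $(j,c)$ with independent fair bits $c$.
- **Analyzer.** Let $C_j$ be the number of messages $(j,1)$ sent by the $N=2n$ users. Output $(C_j-Na/2)/r$, clipped to $[0,N]$.

### 4.2 Privacy Analysis

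With $n$ users, the view is determined by the counts $C_j=r\sum_ix_{i,j}+\mathrm{Bin}(na,\frac12)$. So privacy follows from the next lemma with $h=na$.

**Lemma 4.1.** *Let $h\ge100r^2dL/\varepsilon^2$, let $Z$ have $d$ independent $\mathrm{Bin}(h,\frac12)$ coordinates, and let $v\in\mathbb Z^d$ satisfy $\|v\|_\infty\le r$. Then $\Pr[Z\in E]\le e^\varepsilon\Pr[Z-v\in E]+\delta^2$ for every $E$.*

*Proof.* Let $p$ be the binomial mass function. It suffices to show that the privacy loss $\sum_j\ln\big(p(Z_j)/p(Z_j+v_j)\big)$ exceeds $\varepsilon$ with probability at most $\delta^2$. By symmetry, assume every $v_j\ge0$.

Put $Y_j=Z_j-h/2$ and $\psi(y)=\ln\frac{1+y}{1-y}$. Except with probability $2de^{-h/32}\le2e^{-3L}$, all $|Y_j|\le h/8$. We also have $r\le h/8$, and $0\le\psi'\le8/3$ on $[-\frac12,\frac12]$. So on this event,
$$\ln\frac{p(Z_j)}{p(Z_j+v_j)}=\sum_{i=1}^{v_j}\psi\Big(\frac{2Y_j+2i-1}{h+1}\Big)\le\xi_j+\frac{6r^2}h,$$
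where $\xi_j=v_j\,\psi\big(\frac{2Y_j}{h+1}\big)$ if $|Y_j|\le h/8$ and $\xi_j=0$ otherwise.

The $\xi_j$ are independent and symmetric, and $|\xi_j|\le6r|Y_j|/h$. Hence
$$\mathbb Ee^{\lambda\xi_j}\le\mathbb E\cosh(6\lambda rY_j/h)\le\exp\big(9\lambda^2r^2/(2h)\big).$$
Since $9dr^2/h\le0.09\varepsilon^2/L$, this gives $\Pr[\sum_j\xi_j>0.9\varepsilon]\le e^{-4.5L}$. Also $6dr^2/h\le0.1\varepsilon$. The total failure probability is at most $3e^{-3L}\le\delta^2$. ∎

### 4.3 Accuracy Analysis

By Hoeffding's inequality and a union bound, the error is at most $2\sigma\sqrt{\ln(2d/\beta)}$ with probability at least $1-\beta$. It is always at most $2n$, and if $a=1$ it is always at most $N/(2r)\le2\sigma\sqrt n$. If $a>1$, then $2n\le2\sigma\sqrt n$. This proves Theorem 2.1. ∎

## 5 A Protocol for Few Spare Users

In this section we prove Theorem 2.2. The protocol reveals its noise whenever the noise is unusually large, and hides it otherwise. We use the encoding of a capped sum as the rank of a random matrix, due to Halevi et al. [HIKR23], and the following result of Ishai et al. [IKOS06], in the form stated in [BBGN20].

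**Lemma 5.1.** *Suppose each of $n\ge2$ users splits an element of $\mathbb Z_q$ into $m$ uniformly random additive shares, for a suitable $m=O(\log(qn/\eta))$. For any two input vectors with the same sum, the multisets of all shares are within total variation distance $\eta$.*

### 5.1 The Protocol

Let $\sigma=10\sqrt L/\varepsilon$, $r=\lfloor\sqrt n/\sigma\rfloor$ and $\Delta=\lceil n/2-\sqrt{nL}\rceil$. The assumption on $\varepsilon$ gives $r\ge1$ and $\Delta\ge0.4n$. Let $N=n+t$, and let $q$ be the least prime with $q-1\ge\max\{N(r+1),\,4/\beta,\,\delta^{-2}\}$.

- **Randomizer.** A user with bit $x$ draws a fair bit $c$ and uniform vectors $u,v\in\mathbb F_q^\Delta$. It forms the triple $\big(rx+c,\ (1-c)\,uv^\top,\ c\,uv^\top\big)$. It splits each of the $1+2\Delta^2$ entries into shares as in Lemma 5.1, with $\eta=\delta^2/(1+2\Delta^2)$, and sends each share labeled by its entry.
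- **Analyzer.** Add the shares to recover the sum $(Z,T_0,T_1)$ of all triples, reading $Z$ as an integer in $[0,q)$. If $\operatorname{rank}T_1<\Delta$, set $\hat C=\operatorname{rank}T_1$. Otherwise, if $\operatorname{rank}T_0<\Delta$, set $\hat C=N-\operatorname{rank}T_0$. Otherwise set $\hat C=N/2$. Output $(Z-\hat C)/r$.

Let $C_b$ be the number of users with $c=b$. Given the bits $c$, the matrices $T_0,T_1$ are independent, and $T_b=UV^\top$ for independent uniform $U,V\in\mathbb F_q^{\Delta\times C_b}$. A uniform matrix fails to have full rank with probability at most $1/(q-1)$. This has two consequences.

1. If $C_b\ge\Delta$, then $T_b$ is within distance $1/(q-1)$ of uniform, because it is uniform whenever $U$ has rank $\Delta$.
2. Except with probability $2/(q-1)$, $\operatorname{rank}T_b=\min\{C_b,\Delta\}$.

### 5.2 Privacy Analysis

With $n$ users, Hoeffding's inequality gives $C_0,C_1\ge\Delta$ except with probability $2\delta^2$. By item 1, $(Z,T_0,T_1)$ is within distance $4\delta^2$ of $Z$ together with two independent uniform matrices. By Lemma 5.1, the view is therefore within distance $5\delta^2$ of a post-processing of $Z=r\sum_ix_i+\mathrm{Bin}(n,\frac12)$.

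By Lemma 4.1, $Z$ is $(\varepsilon,\delta^2)$-private. So the view is $(\varepsilon,\ \delta^2+5(1+e)\delta^2)$-private, and the second parameter is less than $\delta$.

### 5.3 Accuracy Analysis

With $N$ users, both ranks are as in item 2 except with probability $4/(q-1)\le\beta$. In that case, either $\hat C=C_1$ and the answer is exact, or $\hat C=N/2$ and $\Delta\le C_1\le N-\Delta$. The error is therefore at most
$$\frac{N/2-\Delta}r\le\Big(\frac t2+\sqrt{nL}\Big)\frac{2\sigma}{\sqrt n}=\frac{10t}\varepsilon\sqrt{\frac Ln}+\frac{20L}\varepsilon.$$
This proves Theorem 2.2. ∎

## 6 Lower Bounds for the Shuffled Model

The key to all our lower bounds is the following theorem. It says that a few extra summands turn one overlap into a whole Gaussian tail of overlaps. We write $*$ for convolution and $\tau^h$ for the product distribution.

**Theorem 6.1 (Overlap amplification).** *Let $p_0,p_1,\tau$ be distributions on a countable commutative monoid $\Gamma$. Let $h\ge s\ge1$ and $k\ge1$ be integers, and let $K\ge1$ satisfy $400k^2Kh\le s^2$. If*
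$$\mathrm{ov}\big(p_0*\tau^{*h},\ p_1*\tau^{*h}\big)\ge e^{-K},$$
*then*
$$\mathrm{ov}\big(p_0^{*k}*\tau^{*(h+s)},\ p_1^{*k}*\tau^{*(h+s)}\big)\ge\exp\big(-400k^2Kh/s\big).$$

### 6.1 Spare Users Amplify Overlap

Fix $\theta\in(0,1)$, and let $Q$ be the following distribution of $(V,S,U)$. Draw $V\sim\tau^h$. Put each $i\in[h]$ into $S$ independently with probability $\theta$. Obtain $U$ from $V$ by resampling the coordinates in $S$ from $\tau$. Note that $Q$ is symmetric in $U$ and $V$.

**Lemma 6.2.** *For any distributions $\rho,\rho'$ on $\Gamma^h$ there is a distribution $\pi$ of $(V,S,U)$ with $V\sim\rho$, $U\sim\rho'$ and*
$$\mathrm{KL}(\pi\|Q)\le\frac5\theta\Big(\mathrm{KL}(\rho\|\tau^h)+\mathrm{KL}(\rho'\|\tau^h)\Big).$$

Up to constants, this is the entropic form (see [BN16]) of the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen [MOS13]. Appendix A gives a direct proof.

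*Proof of Theorem 6.1.* For a vector $U\in\Gamma^h$, write $\Sigma U$ for the sum of its entries and $\Sigma_SU$ for the sum of those indexed by $S$. Set
$$\theta=\frac s{8hk},\qquad H=\frac{11kK}\theta=\frac{88k^2Kh}s.$$
By assumption, $H\le s/4$.

**Step 1: one exchange.** Let $\mu=p_0*\tau^{*h}$ and $\nu=p_1*\tau^{*h}$. Draw $z$ with probability proportional to $\min\{\mu(z),\nu(z)\}$. Draw $(Y,U)$ from $p_0\otimes\tau^h$ conditioned on $Y+\Sigma U=z$. Draw $(Y',V)$ from $p_1\otimes\tau^h$ conditioned on $Y'+\Sigma V=z$. Let $\gamma$ be the law of $(Y,U,Y',V)$. Then
$$Y+\Sigma U=Y'+\Sigma V.\tag{3}$$
The marginal $\gamma_{YU}$ is pointwise at most $e^K\,(p_0\otimes\tau^h)$. So by the chain rule,
$$\mathrm{KL}(\gamma_{YU}\|p_0\otimes\tau^h)=\mathrm{KL}(\gamma_U\|\tau^h)+\mathbb E\,\mathrm{KL}(\gamma_{Y|U}\|p_0)\le K.\tag{4}$$
The same holds for $(Y',V)$ and $p_1$.

**Step 2: a chain of exchanges.** Lemma 6.2 gives a law $\pi$ of $(V,S,U)$ with marginals $\gamma_V$ and $\gamma_U$ and with $\mathrm{KL}(\pi\|Q)\le10K/\theta$. Since the divergence is finite, $U$ and $V$ agree outside $S$ under $\pi$. Hence
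$$\Sigma V+\Sigma_SU=\Sigma U+\Sigma_SV.\tag{5}$$

Let $P$ be the law of the following process. First draw $(Y_1,U_1)\sim\gamma_{YU}$. Then, for $\ell=1,\dots,k$:

1. Draw $(Y'_\ell,V_\ell)$ from $\gamma$ given $(Y_\ell,U_\ell)$. Stop here if $\ell=k$.
2. Draw $(S_\ell,U_{\ell+1})$ from $\pi$ given $V_\ell$.
3. Draw $Y_{\ell+1}$ from $\gamma$ given $U_{\ell+1}$.

Each $(Y_\ell,U_\ell,Y'_\ell,V_\ell)$ has law $\gamma$, and each $(V_\ell,S_\ell,U_{\ell+1})$ has law $\pi$. Using (3) and (5) alternately, induction on $k$ gives
$$\sum_{\ell\le k}Y_\ell+\Sigma U_1+\sum_{\ell<k}\Sigma_{S_\ell}U_{\ell+1}\ =\ \sum_{\ell\le k}Y'_\ell+\Sigma V_k+\sum_{\ell<k}\Sigma_{S_\ell}V_\ell.\tag{6}$$
No subtraction is needed. Let $T=\sum_{\ell<k}|S_\ell|$.

**Step 3: both sides are plausible.** Define a second process $P'$ by making three changes. Draw $(Y_1,U_1)$ from $p_0\otimes\tau^h$. In item 2, put each coordinate into $S_\ell$ with probability $\theta$ and resample those coordinates of $V_\ell$, as in $Q$. In item 3, draw $Y_{\ell+1}$ from $p_0$. Item 1 is unchanged, with its conditional law extended arbitrarily where it is undefined. By the chain rule and (4),
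$$\mathrm{KL}(P\|P')\le K+(k-1)(10K/\theta+K)\le H.$$

Under $P'$ we have $T\sim\mathrm{Bin}((k-1)h,\theta)$. Moreover, given the sets $S_\ell$, all the summands on the left side of (6) are independent fresh samples. So the left side has conditional law $p_0^{*k}*\tau^{*(h+T)}$.

The mass function of $P$ is
$$\prod_{\ell\le k}\gamma(Y_\ell,U_\ell,Y'_\ell,V_\ell)\ \prod_{\ell<k}\frac{\pi(V_\ell,S_\ell,U_{\ell+1})}{\gamma_V(V_\ell)\,\gamma_U(U_{\ell+1})},$$
so $P$ can equally be generated backwards from $(Y'_k,V_k)$. Since $Q$ is symmetric, the same argument gives a process $P''$ with $\mathrm{KL}(P\|P'')\le H$. Under $P''$, the right side of (6) has conditional law $p_1^{*k}*\tau^{*(h+T)}$ given the sets $S_\ell$.

**Step 4: padding.** By the first inequality in (2),
$$\mathbb E_PT\le H+(e-1)\theta kh\le s/2.$$
Hence $P(T\le s)\ge1/2$. If $T\le s$, let $Z$ be the common value in (6) plus $s-T$ fresh samples from $\tau$. Otherwise let $Z=\bot$.

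Write $\mu_k$ and $\nu_k$ for the two distributions in the conclusion of the theorem. If $Z$ is computed from the left side of (6) under $P'$, it lands in a set $E\subseteq\Gamma$ with probability at most $\mu_k(E)$. If it is computed from the right side under $P''$, the probability is at most $\nu_k(E)$. The second inequality in (2) therefore gives, for every $E\subseteq\Gamma$,
$$P(Z\in E)\ge\tfrac14\quad\Longrightarrow\quad\min\{\mu_k(E),\nu_k(E)\}\ge e^{-4(H+\ln2)}.$$

Take $E=\{z:\mu_k(z)\le\nu_k(z)\}$. Under $P$, one of $E$ and $\Gamma\setminus E$ contains $Z$ with probability at least $1/4$. Thus
$$\mathrm{ov}(\mu_k,\nu_k)=\mu_k(E)+\nu_k(\Gamma\setminus E)\ge e^{-4(H+\ln2)}\ge\exp(-400k^2Kh/s).\qquad∎$$

We now restate the theorem for protocols, allowing public coins.

**Corollary 6.3.** *Fix any randomizer and random datasets $D_0,D_1$. Let $h\ge s\ge1$ and $k\ge1$ be integers, and let $K\ge1$ satisfy $900k^2Kh\le s^2$. If $\mathrm{View}(D_0,0^h)$ and $\mathrm{View}(D_1,0^h)$ have overlap at least $e^{-K}$, then*
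$$\mathrm{ov}\big(\mathrm{View}(D_0^k,0^{h+s}),\ \mathrm{View}(D_1^k,0^{h+s})\big)\ge\exp(-900k^2Kh/s).$$

*Proof.* The overlap of two views is the average over $\omega$ of their overlap given $\omega$. So with probability at least $e^{-K}-e^{-2K}\ge e^{-2K}$ over $\omega$, the conditional overlap is at least $e^{-2K}$. For each such $\omega$, apply Theorem 6.1 with $2K$ in place of $K$. Here $\Gamma$ is the monoid of finite multisets of messages, $\tau$ is the law of $R(0)$, and $p_b$ is the law of the messages sent by $D_b$. Averaging gives overlap at least $e^{-2K}\exp(-800k^2Kh/s)$. ∎

### 6.2 Applications of Theorem 6.1

For one sum, Lemma 3.1 supplies the initial overlap. For selection we use the next lemma. It combines a hybrid argument in the style of [CU21] with the use of repeated rows from Steinke and Ullman [SU16].

**Lemma 6.4.** *Suppose the protocol is private for $n$ users. Let $g\le L/(4\varepsilon)$ and $u\le\frac15\sqrt{d/L}$ be positive integers with $gu\le n$. For $j<d$ and $b\in\{0,1\}$, form $D_{j,b}$ by drawing $u$ independent uniform rows subject to $x_j=b$ and $x_d=0$, and repeating each row $g$ times. Then for some $j<d$,*
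$$\mathrm{ov}\big(\mathrm{View}(D_{j,0},0^n),\ \mathrm{View}(D_{j,1},0^n)\big)\ge1/2.$$

*Proof.* Let $d'=d-1$, and note that $d\ge25L\ge200$. Draw $X$ uniformly from $\{0,1\}^{d'}\times\{0\}$, and let $Z$ be the view of $g$ copies of $X$ followed by $0^n$. Let $\eta_j$ be the total variation distance between the laws of $Z$ given $X_j=0$ and given $X_j=1$. Then
$$\eta_j=\sum_z\big|\mathbb E[(2X_j-1)\mathbf 1\{Z=z\}]\big|.$$
So there are signs $s_j(z)$ such that $\sum_j\eta_j=\mathbb EF(X,Z)$, where $F(x,z)=\sum_{j\le d'}s_j(z)(2x_j-1)$.

If $Z$ were generated from an independent copy of $X$, Hoeffding's inequality would give $\Pr[F>y]\le e^{-y^2/(2d')}$. By Lemma 3.1, for the true $Z$,
$$\Pr[F(X,Z)>y]\le\min\big\{1,\ e^{L/4-y^2/(2d')}\big\}+g\delta e^{L/4}.$$
Integrating over $0\le y\le d'$ yields
$$\sum_j\eta_j\le\sqrt{d'L/2}+\sqrt{\pi d'/2}+d'g\delta e^{L/4}.$$
Since $L\ge8$, some $j$ has $\eta_j\le1.2\sqrt{L/d}+g\delta e^{L/4}$.

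Now pass from $D_{j,0}$ to $D_{j,1}$ one group of $g$ rows at a time. At each step the other groups are a post-processing. So the total distance is at most
$$u\eta_j\le0.24+n\delta e^{L/4}\le0.24+e^{-2}<1/2.\qquad∎$$

*Proof of Theorem 2.3.* We treat both parts together. Let $g_0=L/(4\varepsilon)\ge2$. In part (a), set $u_0=1$ and $K=L/2$. In part (b), set $u_0=\frac15\sqrt{d/L}\ge1$ and $K=1$. Let
$$k_0=\max\Big\{1,\ \tfrac1{60}\sqrt{tM/(nK)}\Big\}.$$
Choose integers $2\le g\le g_0$, $1\le u\le u_0$ and $1\le k\le k_0$ whose product $w=guk$ satisfies
$$\tfrac18\min\{t/5,\ g_0u_0k_0\}\le w\le t/5.$$
To find them, shrink $(g_0,u_0,k_0)$ towards $(2,1,1)$ until the product equals the minimum above, and round down. The product $g_0u_0k_0$ is $\Omega(\frac1\varepsilon\sqrt{LMt/n})$ in part (a) and $\Omega(\frac1\varepsilon\sqrt{dLMt/n})$ in part (b). So it suffices to prove $\alpha=\Omega(w)$.

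In part (a), let $D_b$ consist of $g$ copies of the bit $b$. In part (b), let $D_b=D_{j,b}$ for the column $j$ given by Lemma 6.4. Put $s=\lceil t/2\rceil$. We claim that
$$\mathrm{ov}\big(\mathrm{View}(D_0^k,0^{n+s}),\ \mathrm{View}(D_1^k,0^{n+s})\big)>2\beta.\tag{7}$$

If $k=1$, the overlap is at least $e^{-L/2}>2\delta$ in part (a), by Lemma 3.1. It is at least $1/2$ in part (b), by Lemma 6.4. Both values exceed $2\beta$.

If $k\ge2$, then $900k^2Kn/s\le M/2\le s$. The same two lemmas give initial overlap at least $e^{-K}$, so Corollary 6.3 with $h=n$ gives overlap at least $e^{-M/2}$. This is positive and at least $\sqrt\beta$, so it exceeds $2\beta$. This proves (7).

Appending the same fixed rows to both datasets preserves (7). There is room for $w$ more rows, because $2w+s\le t$.

**Sums.** In part (a), pad both datasets with zeros to $n+t$ rows. Their sums are $0$ and $w$. If $\alpha<w/2$, the event that the output exceeds $w/2$ shows that the overlap is at most $2\beta$. This contradicts (7), so $\alpha\ge w/2$.

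**Selection.** In part (b), append $\lfloor w/2\rfloor$ rows $e_j+e_d$ and $\lceil w/2\rceil$ rows $e_d$, and then pad with zeros. Column $d$ has sum $w$, column $j$ has sum $bw+\lfloor w/2\rfloor$, and every other column has sum at most $w$. These facts hold for every outcome of the random rows.

Suppose $\alpha<\lfloor w/2\rfloor$. Then $j$ is the only acceptable answer when $b=1$, and it is not acceptable when $b=0$. This contradicts (7), so $\alpha\ge\lfloor w/2\rfloor\ge w/3$. A protocol for $d$ sums solves selection with twice the error, so it obeys the same bound. ∎

*Proof of Corollary 2.4.* For the first claim, combine Theorem 2.1 with Theorem 2.3 at $t=n$. In the stated ranges, $\ln(2d/\beta)\le3\ln(1/\beta)$.

For the second claim, apply Lemma 3.1 with $g=\lfloor L/(4\varepsilon)\rfloor$, which is at most $n$ when $\varepsilon\ge10\sqrt{L/n}$. Since $\beta\le\delta$, it gives $\alpha\ge g/2=\Omega(L/\varepsilon)$. For $t\ge10$, Theorem 2.3(a) with $M=t$ gives $\alpha=\Omega(\frac t\varepsilon\sqrt{L/n})$. For $t<10$, that term is at most $1$. ∎

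### 6.3 Small Alphabets Create Spare Users

If the view has low entropy, a few users can be removed without destroying the overlap. The proof uses the concavity of the entropy of a random walk, an observation of Kaimanovich and Vershik [KV83].

*Proof of Theorem 2.5.* Let $t=\lfloor n/(40\Lambda)\rfloor\ge5$, let $g=\lfloor\min\{1/\varepsilon,\,t/5\}\rfloor\ge1$, and let $h=n-g\ge n/2$. Let $b$ be a fair bit, and let $X$ be the multiset sent by $g$ users who hold $b$. Let $W_i=\xi_1+\dots+\xi_i$, where the $\xi_i$ are the multisets sent by users who hold $0$. All entropies below are conditioned on the public coins.

By Lemma 3.1, the views for $b=0$ and $b=1$, with $h$ zero users, have overlap at least $e^{-1}-g\delta\ge1/3$. Hence $\alpha\ge g/2$. The binary entropy of $p$ is at least $2\ln2\cdot\min\{p,1-p\}$, so we also get
$$H(b\mid X+W_h)\ge(\ln2)/3>0.23.$$

The increments $H(W_i)-H(W_{i-1})=I(\xi_1;W_i)$ are nonincreasing in $i$, by data processing. Also $H(W_h)\le\Lambda$. Writing $W_h=W_{h-t}+W'$, we obtain
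$$
\begin{aligned}
H(b\mid X+W_h)-H(b\mid X+W_{h-t})&=I(b;W'\mid X+W_h)\le I(W';W_h)\\
&=H(W_h)-H(W_{h-t})\le\frac{t\Lambda}h\le\frac1{20}.
\end{aligned}
$$
So $H(b\mid X+W_{h-t})\ge0.18$. By Fano's inequality, the best guess of $b$ from this smaller view errs with probability at least $0.04$. That probability is half the overlap, so the overlap with $h-t$ zero users is at least $e^{-3}$.

Let $k=\lfloor\min\{t/(5g),\ t/(104\sqrt n)\}\rfloor$ and $s=\lceil t/2\rceil$. If $k\ge1$, apply Corollary 6.3 with $K=3$ and $h-t$ zero users. It yields two datasets with sums $0$ and $kg$ whose views have overlap at least $e^{-s}>2\beta$. They have $kg+h-t+s\le n$ rows, so we can pad them to $n$ rows.

Thus $\alpha\ge\max\{k,1\}\cdot g/2$ in every case. This is $\Omega(\min\{t,\ t/(\varepsilon\sqrt n)\})$, and $t=\Omega(n/\Lambda)$. ∎

## Appendix A Proof of Lemma 6.2

We may assume that both divergences are finite. We treat one coordinate first, and then couple the coordinates one at a time, following Marton [Mar86].

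**One coordinate.** Let $f$ and $g$ be the densities of $\rho$ and $\rho'$ with respect to $\tau$. All expectations in this part are under $\tau$. Define
$$m=\min\{f,g\},\qquad\tilde f=f-(1-\theta)m,\qquad\tilde g=g-(1-\theta)m,\qquad w=\mathbb E\tilde f=\mathbb E\tilde g\ge\theta.$$
Writing $S\in\{0,1\}$, set
$$\pi(v,0,v)=(1-\theta)m(v)\tau(v),\qquad\pi(v,1,u)=\tilde f(v)\tilde g(u)\tau(v)\tau(u)/w.$$
The marginals are $\rho$ and $\rho'$, and
$$\mathrm{KL}(\pi\|Q)=(1-\theta)\mathbb E[m\ln m]+\mathbb E\Big[\tilde f\ln\frac{\tilde f}\theta\Big]+\mathbb E\Big[\tilde g\ln\frac{\tilde g}\theta\Big]+w\ln\frac\theta w.$$

Let $\phi(x)=x\ln x-x+1\ge0$, so that $\mathbb E\phi(f)=\mathrm{KL}(\rho\|\tau)$ and $\mathbb E\phi(g)=\mathrm{KL}(\rho'\|\tau)$. Rewriting the first three terms with $\phi$ leaves the constants $\theta-w$, $w-\theta$ and $w-\theta$. The last term is at most $\theta-w$. These constants sum to zero, so
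$$\mathrm{KL}(\pi\|Q)\le\mathbb E\big[(1-\theta)\phi(m)+\theta\phi(\tilde f/\theta)+\theta\phi(\tilde g/\theta)\big].$$

We bound the integrand pointwise. By symmetry, consider a point where $f\ge g$. There the integrand equals $\phi(g)+\theta\phi(x)$, where $x=g+(f-g)/\theta\ge f$. Let $\Phi=\max\{\phi(f),\phi(g)\}$.

If $x\le1$, then $\phi(x)\le\phi(f)\le\Phi$, because $\phi$ is decreasing on $[0,1]$.

If $x>1$, then $y=\max\{f-1,\,1-g\}$ is positive, and
$$x-1=\frac{f-1}\theta+\frac{(1-\theta)(1-g)}\theta\le\frac{2y}\theta.$$
We have $\phi(1+y)\le\Phi$. This is immediate if $y=f-1$, and it follows from $\phi(1+y)\le y^2/2\le\phi(1-y)$ if $y=1-g$. For $\lambda\ge1$ we also have
$$\phi(1+\lambda y)=\lambda\int_0^y\ln(1+\lambda z)\,dz\le\lambda^2\phi(1+y).$$
Taking $\lambda=2/\theta$ gives $\phi(x)\le4\Phi/\theta^2$.

In both cases the integrand is at most $5\Phi/\theta\le\frac5\theta(\phi(f)+\phi(g))$. This proves the lemma for $h=1$.

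**Many coordinates.** Given the first $i-1$ coordinates of $(V,S,U)$, draw the $i$th from the one-coordinate coupling of $\rho(\cdot\mid V_{<i})$ and $\rho'(\cdot\mid U_{<i})$. Then $V\sim\rho$ and $U\sim\rho'$. Since $Q$ is a product distribution, the chain rule gives
$$\mathrm{KL}(\pi\|Q)\le\frac5\theta\sum_{i=1}^h\mathbb E\Big[\mathrm{KL}\big(\rho(\cdot\mid V_{<i})\,\|\,\tau\big)+\mathrm{KL}\big(\rho'(\cdot\mid U_{<i})\,\|\,\tau\big)\Big].$$
By the chain rule again, the right side equals $\frac5\theta\big(\mathrm{KL}(\rho\|\tau^h)+\mathrm{KL}(\rho'\|\tau^h)\big)$. ∎
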